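# Generalized Semi-Infinite Programming: When does a convergent method exist?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study generalized semi-infinite problems (GSIP) on a box, with a fixed index set mapping $Y$ and arbitrary smooth objective and constraint functions. The classical convergence results for discretization methods assume that $Y$ is continuous. For mappings with compact graph and non-empty values, we show that this assumption is necessary and sufficient for the existence of a method which converges on all such problems. The methods considered may be randomized and may solve lower level problems exactly. If the index sets have interior points, they may also solve discretized problems exactly.

For discontinuous $Y$ there are precisely two cases. If the box is a countable union of compact sets on which $Y$ is continuous, then two nested limits suffice. Otherwise the optimal value is not a Borel function of the data. No measurable method can then compute it with any number of limits, even for problems with a single feasible point. This case already occurs for intervals $Y(x)$, $x\in[0,1]$, defined by one smooth inequality which is concave in $y$.

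**Keywords:** Generalized semi-infinite programming, discretization methods, set-valued mappings, solvability

**Mathematical Subject Classification:** 90C34, 65K05, 90C31, 03E15

## 1 Introduction

We study *generalized semi-infinite problems*

$$\text{GSIP:}\qquad \min\ f(x)\quad\text{subject to}\quad x\in M=\{x\in X\mid g(x,y)\ge 0,\ y\in Y(x)\},$$
$$Y(x)=\{y\in C\mid u_l(x,y)\ge 0,\ l\in L\}.$$

Here $X\subset\mathbb R^n$ and $C\subset\mathbb R^r$, $n,r\ge1$, are compact boxes with non-empty interior. The set $L$ is finite and the $u_l$ are continuous, so the graph of $Y$ is compact. The functions $f$ and $g$ are *smooth*, i.e. of class $C^\infty$. The optimal value is $\varphi(f,g)=\inf_M f$, with $\inf\emptyset=+\infty$.

If $Y$ does not depend on $x$, discretization methods converge without any regularity condition on $f$ and $g$. Still [17] extended this to GSIP, assuming that $Y$ is continuous and can be discretized by continuous selections. He singled out the continuity of $Y$ as the one severe assumption, since it forbids components of $Y(x)$ to appear or to vanish.

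Later work has replaced it by other sufficient conditions (see [4] for a survey). In [14] a transformation to a fixed index set is given, and in [9] the data are polynomial. The method of [12] (see [8] for a correction) requires nearly optimal Slater points and the exactness of a certain relaxation, which holds generically [7]. Hardness results for the related bilevel problems are proved in [3]. However, we know of no result which tells whether an assumption on $Y$ is needed at all.

In this paper we answer this question for each mapping $Y$. We fix $Y$ and ask for a method which computes $\varphi(f,g)$ for all smooth $f,g$. The method knows $Y$ and $f$. It learns $g$ exactly on certain sets of measure zero, and approximately everywhere (see Section 2). If all sets $Y(x)$ are non-empty, the answer is as follows.

- A convergent method exists if and only if $Y$ is continuous. Continuous selections are not needed.
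- A method with two nested limits exists if and only if $X$ is a countable union of compact sets on which $Y$ is continuous.
- For every other $Y$ the value $\varphi$ is not Borel measurable. No measurable method can compute it, even with complete knowledge of $g$ and any number of limits.

Theorem 1 also covers empty index sets. These are statements about convergence on *all* smooth problems. The functions $g$ constructed in the proofs are not analytic, and no impossibility is claimed for problems whose data are all polynomial or analytic.

Several ideas come from other fields. Counting limits is the idea behind the Solvability Complexity Index [1]. Section 4 combines a resisting oracle in the sense of [13] with a diagonal argument familiar from limiting recursion [6]. Decompositions into closed sets of continuity were studied by Jayne and Rogers [10] and by Solecki [15]. The construction in Lemma 3 is modelled on those of Hurewicz (see [11, Section 21.F]) and of [15]. That minimization can destroy Borel measurability is well known in stochastic control [2].

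Section 2 defines the class of methods and states the main theorem. Section 3 gives a discretization method and proves the positive statements. Section 4 shows that continuity is necessary. Section 5 treats the unsolvable case.

## 2 Preliminaries

Topological notions in $X$ and $X\times C$ are relative to these boxes. We denote by $\|g\|_k$ the largest supremum norm of a partial derivative of $g$ of order at most $k$. These norms define the topology and the Borel sets of $C^\infty(X\times C)$. We put $\mathbb N=\{1,2,\dots\}$. The Hausdorff distance is $d_H$, with $d_H(\emptyset,\emptyset)=0$ and $d_H(\emptyset,A)=\infty$ for $A\neq\emptyset$.

The *lower level problem* is

$$Q(x):\qquad \min_y\ g(x,y)\quad\text{s.t.}\quad y\in Y(x).$$

Its value is $v(x)$, so that $M=\{x\mid v(x)\ge0\}$. If $c$ is a Lipschitz constant of $g$ and $Y(x),Y(x')$ are non-empty, then

$$|v(x)-v(x')|\le c\,\big(|x-x'|+d_H(Y(x),Y(x'))\big).\tag{1}$$

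We put

$$U=\{x\in X\mid Y(x)=\emptyset\},\qquad X^\circ=X\setminus\overline U .$$

For every $g$ we have $U\subset M$, hence $\overline U\subset\overline M$. For this reason only the behavior of $Y$ on $X^\circ$ will matter. If all index sets are non-empty, then $X^\circ=X$. We consider two conditions.

**A$_{\rm cont}$.** $Y$ is continuous on $X^\circ$ with respect to $d_H$.

**A$_{\rm pw}$.** $X^\circ$ is a union of countably many compact sets $K_i$ such that each restriction $Y|_{K_i}$ is continuous.

The first condition implies the second. For non-empty index sets, A$_{\rm cont}$ is the assumption A1 of [17].

**Lemma 1**

(a) *If $B\subset\mathbb R^r$ is closed, then $\{x\in X\mid Y(x)\cap B=\emptyset\}$ is open.*

(b) *Let $F\subset X^\circ$ and let $Y|_F$ be discontinuous at $q\in F$. Then there are an open ball $B$ which meets $Y(q)$ and distinct points $x_i\in F\setminus\{q\}$ with $x_i\to q$ and $Y(x_i)\cap\overline B=\emptyset$.*

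(c) *For every open $W\subset X\times C$ and every $k\ge0$ there is a smooth $\psi$ with $\|\psi\|_k\le2^{-k}$ which is positive on $W$ and vanishes, with all its derivatives, outside $W$.*

**Proof.** (a) The complement is the projection of a compact set.

(b) Since the graph is compact, $\max_{y\in Y(x)}\operatorname{dist}(y,Y(q))\to0$ for $x\to q$. So there are $\delta>0$, points $x_i\to q$ in $F$ and $y_i\in Y(q)$ with $\operatorname{dist}(y_i,Y(x_i))\ge3\delta$. Passing to a subsequence, we may assume that the $x_i$ are distinct and that all $y_i$ lie in one open ball $B$ of radius $\delta$.

(c) Write $W$ as the trace on $X\times C$ of a countable union of open balls. Add up standard bump functions of these balls with sufficiently small positive weights. □

A function as in (c) is called a *$k$-bump on $W$*. If $\psi_j$ is a $j$-bump on $W_j$, $j\ge0$, then $g=-\sum_j\psi_j$ is smooth, and

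$$x\in M\iff \{x\}\times Y(x)\ \text{ meets none of the sets } W_j.\tag{2}$$

We now say what a method is. We call $Y$ *solid* if $Y(x)$ has interior points for all $x$ in a dense open subset of $X^\circ$. A closed set $S\subset X\times C$ is called *small* if its projection to $X$ has Lebesgue measure zero. If $Y$ is solid, every closed $S$ of measure zero in $\mathbb R^{n+r}$ is called small as well.

A *method* knows $Y$ and $f$ completely and proceeds as follows.

Step $k$ ($k\in\mathbb N$):

i. Choose a small set $S_k$, depending on the answers received so far.

ii. Receive the values of $g$ and of all its partial derivatives on $S_k$. Receive also a smooth function $\tilde g_k$ with $\|g-\tilde g_k\|_k\le2^{-k}$.

iii. Output a number $\varphi_k\in[-\infty,\infty]$.

Arbitrary operations are allowed, subject to one requirement: for fixed $f$ and $\tilde g_1=\tilde g_2=\dots=g$, the outputs are Borel functions of $g$. This requirement is needed only in Section 5.

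The method *converges* if $\varphi_k\to\varphi(f,g)$ for all smooth $f,g$ and all admissible $\tilde g_k$. It *converges with $m$ limits* if, after the steps have been relabelled by a fixed bijection between $\mathbb N$ and $\mathbb N^m$, we always have

$$\lim_{k_1\to\infty}\cdots\lim_{k_m\to\infty}\varphi_{k_1,\dots,k_m}=\varphi(f,g).$$

A *randomized method* is a family of methods indexed by a probability space. For each fixed input we require that the outputs, and the events that $S_k$ meets a given compact set, are measurable.

**Remark 1** Evaluating $g$ and its derivatives at finitely many points, as in Newton's method, uses a small set. So does the exact global solution of $Q(x)$, which only needs $g$ on $\{x\}\times C$.

If $Y$ is solid, the graph of a continuous function $y_i:X\to C$ is small. A method may then solve exactly and globally any finite problem built from $f$, the $u_l$ and functions $g(x,y_i(x))$. This covers the discretization and exchange methods of [17] and the bounding methods of [8], [12], with ties broken on the basis of the subproblem data.

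The functions $\tilde g_k$ provide Lipschitz constants and enclosures of any positive accuracy. An algorithm which needs several rounds between two outputs, or which terminates, simply repeats its last output.

Our main result reads as follows.

**Theorem 1**

(a) *A convergent method exists if and only if A$_{\rm cont}$ holds.*

(b) *A method which converges with two limits exists if and only if A$_{\rm pw}$ holds.*

(c) *If A$_{\rm pw}$ fails, no method converges with any number of limits.*

The theorem follows from Corollary 1, Theorem 3 and Theorem 4 below.

## 3 A discretization method

Instead of moving the discretization points continuously with $x$, we discretize the set of pairs $(x,Y(x))$. The non-empty compact subsets of $C$ form a compact metric space. So the set of these pairs is totally bounded for every $Y$, and the choice in i. below is always possible. It does not depend on $f$ or $g$.

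**Algorithm 1** (*Conceptual discretization method on a set $K\subset X$*)

Step $k$:

i. Choose a finite set $P_k\subset K$ such that for each $x\in K$ there is $x'\in P_k$ with
$$|x-x'|+d_H(Y(x),Y(x'))\le 1/k .$$
For $x\in P_k$ choose a finite set $Y^k(x)\subset Y(x)$ with $d_H(Y^k(x),Y(x))\le1/k$.

ii. Compute
$$M_k=\{x\in P_k\mid g(x,y)\ge-k^{-1/2},\ y\in Y^k(x)\},\qquad \varphi_k=\min_{x\in M_k}f(x).$$

The limit of this method can be identified without any assumption on $Y$. We define

$$M^*(K)=\bigcap_{\varepsilon>0}\overline{\{x\in K\mid v(x)\ge-\varepsilon\}} .$$

**Theorem 2** *Let $f$ be continuous and $g$ Lipschitz continuous. Then $d_H(M_k,M^*(K))\to0$ and $\varphi_k\to\min_{M^*(K)}f$.*

**Proof.** Each $x\in M_k$ satisfies $v(x)\ge-k^{-1/2}-c/k$. So every limit of points $x^k\in M_k$ along a subsequence lies in $M^*(K)$. In particular, if $M^*(K)=\emptyset$, then $M_k=\emptyset$ for large $k$.

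Conversely, let $\bar x\in M^*(K)$ and $k\ge(c+1)^2$. There is $x\in K$ with $|x-\bar x|\le1/k$ and $v(x)\ge-1/k$. Take $x'\in P_k$ as in i. Either $Y(x')=\emptyset$, or (1) gives
$$v(x')\ge-(c+1)/k\ge-k^{-1/2}.$$
In both cases $x'\in M_k$, and $|x'-\bar x|\le2/k$. Both assertions now follow from the compactness of $X$. □

**Corollary 1**

(a) *Under A$_{\rm cont}$, Algorithm 1 with $K=X$ satisfies $d_H(M_k,\overline M)\to0$ and $\varphi_k\to\varphi(f,g)$.*

(b) *Under A$_{\rm pw}$, let $\varphi_{i,k}$ be the $k$-th output of Algorithm 1 on $K=U\cup K_1\cup\dots\cup K_i$. Then $\lim_i\lim_k\varphi_{i,k}=\varphi(f,g)$.*

**Proof.** (a) Clearly $\overline M\subset M^*(X)$. Let $x\in M^*(X)$. If $x\in X^\circ$, then $v$ is continuous at $x$ by (1), so $x\in M$. Otherwise $x\in\overline U\subset\overline M$. Hence $M^*(X)=\overline M$, and Theorem 2 applies.

(b) The restriction of $v$ to each compact set $K_j$ is continuous. Therefore
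$$M^*(K)=\overline U\cup\big(M\cap(K_1\cup\dots\cup K_i)\big).$$
These sets increase with $i$, and their union lies between $M$ and $\overline M$. □

Each output depends on finitely many values of $g$, and does so in a Borel way. This proves the 'if' parts of Theorem 1(a) and (b).

**Remark 2** If $Y$ is continuous with non-empty values, then $M$ is closed. Every accumulation point of minimizers of $f$ on $M_k$ then solves GSIP. In contrast to [17, Theorem 2], no continuous selections are used. They need not exist: the mapping $Y(x)=\{y\mid y^2=x\}$, with $x,y\in\mathbb C\cong\mathbb R^2$, is continuous but has no continuous selection near $0$.

**Remark 3** For arbitrary $Y$, Algorithm 1 with $K=X$ converges to $\lim_{t\downarrow0}\varphi(f,g+t)$, by Theorem 2 and compactness. The function $t\mapsto\varphi(f,g+t)$ is monotone. So the algorithm solves the problem with constraint function $g+t$ for all but countably many $t$. The next two sections show that without A$_{\rm cont}$ no other method can be free of exceptional problems.

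## 4 The necessity of continuity

A discontinuity of $Y$ allows a sequence of feasible regions to accumulate at an infeasible point. We let a method search for these regions. In each step we shrink them so that they escape the set $S_k$. Whenever the method claims to have found one, we delete the first remaining region.

**Theorem 3** *Suppose A$_{\rm cont}$ fails. Then there is a smooth $f$ with the following property. For every randomized method there are a smooth $g$ and admissible $\tilde g_k$ such that GSIP has a solution and*

$$\operatorname{Prob}\big(|\varphi_k-\varphi(f,g)|\ge\tfrac12\big)\ge\tfrac14\qquad\text{for infinitely many }k.$$

**Proof.** *Initial data.* Let $Y$ be discontinuous at $q\in X^\circ$, and take $B$ from Lemma 1(b). The set
$$O=\{x\in X^\circ\mid Y(x)\cap\overline B=\emptyset\}$$
is open, and $q\in\overline O\setminus O$. Choose a point $a\in O$ and open balls $D_i^0$ of $\mathbb R^n$, $i\in\mathbb N$, which converge to $q$ and have pairwise disjoint closures in $O\setminus\{a\}$.

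If $Y$ is not solid, put $E_i^0=C$. If $Y$ is solid, we shrink $D_i^0$ and choose an open ball $E_i^0$ of $\mathbb R^r$ with $E_i^0\subset Y(x)$ for all $x\in D_i^0$. To see that this is possible, let $E$ run through the balls with rational center and radius. The closed sets $\{x\mid \overline E\subset Y(x)\}$ cover a dense open subset of $D_i^0$. By Baire's theorem one of them contains a ball in $D_i^0$.

We shall construct integers $1=i_0\le i_1\le\cdots$ and, for $i\ge i_k$, open balls $D_i^k$ and open sets $E_i^k\subset C$. Let $A_i^k$ denote the closed ball with the same center as $D_i^k$ and half its radius. We will have, for $k\ge1$,
$$D_i^k\subset A_i^{k-1},\qquad E_i^k\subset E_i^{k-1},$$
and, for $k\ge0$,
$$Y(x)\cap E_i^k\ne\emptyset\quad\text{for all }x\in D_i^k.\tag{3}$$
We put
$$Z_k=\{q\}\cup\bigcup_{i\ge i_k}A_i^k,\qquad V_k=\bigcup_{i\ge i_k}D_i^k\times E_i^k .$$
The sets $Z_k$ are compact, the sets $V_k$ are open, and both sequences decrease.

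Choose a smooth $f$ with $f=0$ on $Z_0$ and $f=1$ on $\{a\}\cup\overline U$. These two compact sets are disjoint and do not depend on the method. Let $g_0=-\psi_0$, where $\psi_0$ is a $0$-bump on
$$W_0=\big(X\times(B\cap C)\big)\ \cup\ \big((X\setminus(Z_0\cup\{a\}))\times C\big).$$

The functions $g_k=g_{k-1}-\psi_k$ will be formed with $k$-bumps $\psi_k$. So they converge to a smooth function $g_\infty$, and $\|g_m-g_k\|_k\le2^{-k}$ for $k\le m\le\infty$. Let $R_m$ denote the run of the method on $(f,g_m)$ with the admissible approximations $\tilde g_k=g_{\min(k,m)}$.

*Stage $k\ge1$.* The run $R_{k-1}$ is already defined. If $k\ge2$ and in this run
$$\operatorname{Prob}\big(\varphi_{k-1}\le\tfrac12\big)\ge\tfrac12,\tag{4}$$
put $i_k=i_{k-1}+1$. Otherwise put $i_k=i_{k-1}$.

Let $T_k$ be the random set $S_k$ chosen in the run $R_{k-1}$. For each $i\ge i_k$ we choose $D_i^k$ and $E_i^k$ such that
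$$\operatorname{Prob}\big(T_k\text{ meets }D_i^k\times E_i^k\big)\le2^{-k-i-2}.\tag{5}$$

This is done as follows. Suppose first that $Y$ is solid. The function $\operatorname{dist}(p,T_k)$ is measurable for fixed $p$ and continuous in $p$, hence jointly measurable. Since $T_k$ has measure zero, Fubini's theorem gives an interior point $p$ of $A_i^{k-1}\times E_i^{k-1}$ with $\operatorname{Prob}(p\in T_k)=0$. Since $T_k$ is closed,
$$\operatorname{Prob}(\operatorname{dist}(p,T_k)\le\delta)\to0\quad\text{for }\delta\to0.$$
So a sufficiently small product of balls around $p$ satisfies (5). It lies in the graph of $Y$, which gives (3). If $Y$ is not solid, we keep $E_i^k=C$ and apply the same argument to the projection of $T_k$ to $X$. Then (3) holds because $D_i^k\subset X^\circ$.

To finish the stage, let $\psi_k$ be a $k$-bump on
$$W_k=V_{k-1}\setminus(Z_k\times C).$$

*The limit problem.* Let $g=g_\infty$. We determine its feasible points in $X^\circ$ by (2). Because of $W_0$, the point $q$ is infeasible, and so are all points of $X^\circ\setminus(Z_0\cup\{a\})$. If $x\in Z_{k-1}\setminus Z_k$, then $\{x\}\times Y(x)$ meets $V_{k-1}$ by (3). It therefore meets $W_k$, and $x$ is infeasible. For $x=a$, and for $x\in\bigcap_kZ_k$ with $x\neq q$, we have $x\in O$, and $\{x\}\times Y(x)$ meets no $W_k$. Thus
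$$M\cap X^\circ=\{a\}\cup\Big(\bigcap_kZ_k\setminus\{q\}\Big).$$
For fixed $i$ the balls $A_i^k$ are compact and nested. Hence the set in parentheses is non-empty exactly if the sequence $i_k$ is bounded. In both cases the minimum is attained, and
$$\varphi(f,g)=0\ \text{ if $i_k$ is bounded},\qquad \varphi(f,g)=1\ \text{ if } i_k\to\infty.\tag{6}$$

*The outputs.* Let $\Omega_0$ be the event that $T_k\cap V_k=\emptyset$ for all $k$. By (5) its probability is at least $3/4$. We claim that on $\Omega_0$ all runs $R_m$, $k\le m\le\infty$, agree up to and including step $k$.

For $k=0$ there is nothing to prove. Suppose the claim holds for $k-1$. Then all runs $R_m$, $m\ge k-1$, choose $S_k=T_k$. For $m\ge k$ the function $g_m-g_k$ vanishes with all its derivatives outside $V_k$, hence on $T_k$. Moreover $\tilde g_k=g_k$ in all these runs. So they receive the same answers in step $k$, which proves the claim.

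If (4) holds for infinitely many $k$, then $\varphi(f,g)=1$ by (6). For each such $k$ the run $R_\infty$ has $\varphi_{k-1}\le\frac12$ with probability at least $\frac12-\frac14$. If (4) holds only finitely often, then $\varphi(f,g)=0$. For all large $k$ the run $R_\infty$ then has $\varphi_{k-1}>\frac12$ with probability at least $\frac14$. □

The theorem also excludes methods whose iterates $x^k$ always accumulate only at minimizers of $f$ on $\overline M$, since we may take $\varphi_k=f(x^k)$.

**Example 1** Let $X=[-2,2]$ and $C=[0,4]$. The mapping $Y_1(x)=\{y\mid 0\le y\le-x\}$ from [17, Example 2] is discontinuous at $0$. However $X^\circ=[-2,0)$, so A$_{\rm cont}$ holds and Algorithm 1 converges.

Now we add an ordinary semi-infinite constraint with index set $[3,4]$. This leads to
$$Y(x)=Y_1(x)\cup[3,4]=\{y\in C\mid u(x,y)\ge0\},\qquad u(x,y)=(y+x)(y-3).$$
This mapping is solid and discontinuous at $0\in X^\circ=X$. Its restrictions to $[-2,0]$ and to $[1/i,2]$, $i\in\mathbb N$, are continuous. So exactly two limits are needed.

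The absence of a convergent method is stable. Replace $u$ by any continuous $\tilde u$ with $|\tilde u-u|<1/4$. Then still $[\frac72,4]\subset Y(x)$ and $\frac52\notin Y(x)$ for all $x$. The closed set $\{x\mid Y(x)\cap[0,\frac52]\neq\emptyset\}$ contains $-2$ but not $2$. If $Y$ were continuous, this set would also be open, which is impossible.

## 5 Unsolvable GSIP

Under A$_{\rm pw}$, an exact solver for problems with continuous index sets would replace the inner limit in Corollary 1(b). In this section we show that without A$_{\rm pw}$ no measurable subroutine can help. We need two lemmas.

**Lemma 2** *If A$_{\rm pw}$ fails, there is a non-empty set $F\subset X^\circ$ in which the points of discontinuity of $Y|_F$ are dense.*

**Proof.** Call a set *good* if it is covered by countably many compact subsets of $X^\circ$ on which $Y$ is continuous. Let $G$ be the union of all good open subsets of $X^\circ$. It is the union of countably many of them, so it is good. Hence $F=X^\circ\setminus G$ is non-empty.

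Suppose the points of discontinuity of $Y|_F$ are not dense in $F$. Then there is an open set $D$ which meets $F$, with $\overline D\subset X^\circ$, such that $Y$ is continuous on the compact set $F\cap\overline D$. The set $D\subset G\cup(F\cap\overline D)$ is good. Thus $D\subset G$, a contradiction. □

In the following, $s$ runs through the finite sequences in $\mathbb N$, including the empty one. We write $|s|$ for the length of $s$, and $si$ for $s$ followed by $i$. For an infinite sequence $w$ we write $s\prec w$ if $w$ begins with $s$.

**Lemma 3** *If A$_{\rm pw}$ fails, there are open sets $D_s$ with $\overline D_s\subset X^\circ$, points $x(w)$, $w\in\mathbb N^{\mathbb N}$, and an open set $W_0\subset X\times C$ with the following properties.*

(a) *For each $s$ the sets $\overline D_{si}$, $i\in\mathbb N$, are pairwise disjoint subsets of $D_s$.*

(b) *We have $x(w)\in D_s$ if and only if $s\prec w$.*

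(c) *For $x\in X^\circ$, the set $\{x\}\times Y(x)$ misses $W_0$ if and only if $x=x(w)$ for some $w$.*

**Proof.** Take $F$ from Lemma 2. We start with an open set $D_\emptyset$ which meets $F$ and has its closure in $X^\circ$.

Suppose $D_s$ is given and meets $F$. Choose a point of discontinuity $q_s\in D_s\cap F$ of $Y|_F$. By Lemma 1 there is an open ball $B_s$ which meets $Y(q_s)$ such that the open set
$$O_s=\{x\in D_s\mid Y(x)\cap\overline B_s=\emptyset\}$$
contains distinct points $x_i\in F$ with $x_i\to q_s$. Choose open neighborhoods $D_{si}$ of the $x_i$ with pairwise disjoint closures in $O_s$ and with diameters at most $2^{-|s|-i}$. This gives (a).

Let $x(w)$ be the unique common point of the sets $D_s$, $s\prec w$. Sets $D_s$ belonging to different sequences of the same length are disjoint. This gives (b).

Put $N_s=\{x(w)\mid s\prec w\}$ and $N=N_\emptyset$. The sets $D_{si}$ converge to $q_s$ for $i\to\infty$. Therefore
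$$\overline N_s\subset\{q_s\}\cup\bigcup_i\overline N_{si}.$$
Applying this repeatedly, we see that each point of $\overline N$ is one of the $q_s$ or one of the $x(w)$. We define
$$W_0=\big((X\setminus\overline N)\times C\big)\ \cup\ \bigcup_s D_s\times(B_s\cap C).$$
If $x\in X^\circ\setminus\overline N$ or $x=q_s$, then $\{x\}\times Y(x)$ meets $W_0$. Now let $x=x(w)$. If $x\in D_s$, then $s\prec w$, so $x\in D_{si}\subset O_s$ for some $i$. Hence $Y(x)\cap B_s=\emptyset$. This proves (c). □

We use two classical facts on the Cantor space $\Delta=\{0,1\}^{\mathbb N}$.

**F1.** Every Borel subset of $\Delta$ is the image of a closed subset of $\mathbb N^{\mathbb N}$ under a continuous injection [11, 13.7].

**F2.** Every Borel set of a metrizable space belongs to a class $\Sigma^0_\alpha$ with $\alpha$ a countable ordinal, and each class is preserved under continuous preimages. For every such $\alpha$, some Borel subset of $\Delta$ is not in $\Sigma^0_\alpha$ [11, Section 11.B, 22.1, 22.4].

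**Theorem 4** *Suppose A$_{\rm pw}$ fails. Then there is a smooth $f$ with the following property. For every Borel function $\Phi:C^\infty(X\times C)\to[-\infty,\infty]$ there is a smooth $g$ such that GSIP has exactly one feasible point in $X^\circ$, this point is a solution, and*
$$|\Phi(g)-\varphi(f,g)|\ge\tfrac12 .$$
*In particular, $\varphi(f,\cdot)$ is not a Borel function.*

**Proof.** We use the notation of Lemma 3. Choose a smooth $f$ with $f=0$ on $\overline D_{(1)}$ and $f=1$ on $\overline D_{(2)}\cup\overline U$.

The set $\{g\mid\Phi(g)\le\frac12\}$ belongs to some class $\Sigma^0_\alpha$. By F2 there is a Borel set $H\subset\Delta$ which does not. By F1 there are closed sets $J_1,J_2\subset\mathbb N^{\mathbb N}$ and continuous bijections
$$p_1:J_1\to H,\qquad p_2:J_2\to\Delta\setminus H.$$
Writing $jt$ for $j$ followed by the sequence $t$, we put
$$A=\{(p_j(t),\,jt)\mid j\in\{1,2\},\ t\in J_j\}\subset\Delta\times\mathbb N^{\mathbb N}.$$
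The set $A$ is closed. For each $z\in\Delta$ there is exactly one $w=w(z)$ with $(z,w)\in A$. It begins with $1$ if $z\in H$, and with $2$ otherwise.

Put $a_s(z)=0$ if there is $(z',w')\in A$ such that $s\prec w'$ and the first $|s|$ entries of $z'$ and $z$ agree. Otherwise put $a_s(z)=1$. Each $a_s$ is continuous on $\Delta$. Since $A$ is closed,
$$(z,w)\in A\iff a_s(z)=0\ \text{ for all }s\prec w.\tag{7}$$

Enumerate the finite sequences as $s_1,s_2,\dots$. Let $\psi_0$ be a $0$-bump on $W_0$, and let $\psi_j$ be a $j$-bump on $D_{s_j}\times C$. We define
$$g_z=-\psi_0-\sum_{j\ge1}a_{s_j}(z)\,\psi_j .$$
The series converges in each norm $\|\cdot\|_k$, uniformly in $z$. Hence $z\mapsto g_z$ is a continuous map from $\Delta$ to $C^\infty(X\times C)$.

By (2) and Lemma 3, the feasible points for $g_z$ in $X^\circ$ are those $x(w)$ for which $a_s(z)=0$ for all $s\prec w$. By (7) the only such point is $x(w(z))$. By the choice of $f$ it is a solution, and
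$$\varphi(f,g_z)=0\ \text{ for }z\in H,\qquad\varphi(f,g_z)=1\ \text{ for }z\notin H.$$

Suppose that $|\Phi(g_z)-\varphi(f,g_z)|<\frac12$ for all $z$. Then $H=\{z\mid\Phi(g_z)\le\frac12\}$. This is a continuous preimage of a set in $\Sigma^0_\alpha$, contrary to the choice of $H$. □

Iterated pointwise limits of Borel functions are Borel functions. So Theorem 4 implies Theorem 1(c) and the 'only if' part of Theorem 1(b). The proof of Theorem 1 is now complete.

The obstruction in Theorem 4 is not caused by asking for a global minimum. It already concerns the search for a feasible point.

**Corollary 2** *Let $Y(x)\ne\emptyset$ for all $x\in X$. The following are equivalent.*

(a) *A$_{\rm pw}$ holds.*

(b) *For every smooth $f$ the function $\varphi(f,\cdot)$ is Borel.*

(c) *There is a method with outputs $x^k\in X$ all of whose accumulation points are feasible, for every smooth $g$ with $M\ne\emptyset$.*

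**Proof.** The equivalence of (a) and (b) follows from Corollary 1 and Theorem 4.

Assume (a). In step $k$, carry out step $k$ of Algorithm 1 on each of $K_1,\dots,K_k$. Take the first of the resulting sets $M_k$ which is non-empty, and let $x^k$ be its first point in a fixed ordering. If all are empty, output a fixed point of $X$. We have $M^*(K_i)=M\cap K_i$. Let $i^*$ be the first index for which this set is non-empty. By Theorem 2 the point $x^k$ comes from the run on $K_{i^*}$ for all large $k$, and all accumulation points lie in $M\cap K_{i^*}$.

If (c) holds and (a) fails, then $\Phi(g)=\limsup_k f(x^k)$ contradicts Theorem 4. □

**Remark 4** Theorem 4 places no restriction on the information about $g$. If A$_{\rm pw}$ fails, there is therefore no Borel transformation of GSIP into a standard semi-infinite problem with the same value and with continuous data on fixed compact sets. Indeed, the value of the latter is lower semi-continuous in its data.

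Likewise $\overline M$ does not depend on $g$ in a Borel way, since $\varphi(f,g)=\min_{\overline M}f$. So no measurable description of $\overline M$, such as the generic one in [7], can be valid for all smooth data.

Finally, for non-empty index sets GSIP is the bilevel problem of minimizing $f(x)$ subject to $g(x,y)\ge0$ and $y$ solving $Q(x)$ (cf. [16]). Theorems 3 and 4 thus apply to this class of bilevel problems as well.

The next lemma shows that two limits suffice for the index sets usually met in applications.

**Lemma 4** *Condition A$_{\rm pw}$ holds if the $u_l$ are real analytic near $X\times C$, or if they are polynomials in $y$ with coefficients continuous in $x$.*

**Proof.** We use Hardt's triviality theorem [5, Chapter 9]. Let $G\subset\mathbb R^m\times C$ be closed, and either semi-algebraic or compact and subanalytic. Then $\mathbb R^m$ splits into finitely many sets $T$, each a countable union of compact sets, over which $G$ is a product, by a homeomorphism commuting with the projection to $T$.

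Thus every point of $G$ over $T$ lies on a continuous selection over $T$. By the argument of Lemma 1(b), the fibres of $G$ depend continuously on the point of $T$. In the analytic case we take for $G$ the graph of $Y$. In the polynomial case we take for $\mathbb R^m$ the space of coefficients, and pull the compact sets back by the coefficient map. Finally, we intersect them with compact sets exhausting $X^\circ$. □

Smoothness and convexity of the lower level are not sufficient.

**Example 2** Let $C=[-1,1]$, and let $F_1\subset F_2\subset\cdots$ be closed subsets of $X$. Choose smooth functions $\kappa_j\ge0$ on $X$ with zero sets $F_j$. Choose a smooth convex function $\eta$ on $\mathbb R$ with $\eta(t)=0$ for $t\le0$ and $\eta(t)>0$ for $t>0$. For sufficiently small $\varepsilon_j>0$ the function
$$u(x,y)=-\sum_{j\ge1}\varepsilon_j\,\kappa_j(x)\,\eta\Big(y-\frac1{j+1}\Big)$$
is smooth, and it is concave in $y$. The inequality $u\ge0$ defines the intervals $Y(x)=[-1,\tau(x)]$. Here $\tau(x)=1/j$ if $j$ is the first index with $x\in F_j$, and $\tau(x)=0$ if there is no such index. For $g(x,y)=-y$ we obtain
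$$M=X\setminus\bigcup_jF_j .$$
So every $G_\delta$-subset of $X$ is the feasible set of a smooth GSIP with a convex one-dimensional lower level.

Take $X=[0,1]$, and let $M$ be the set of irrational points. By Baire's theorem $M$ is not a countable union of compact sets, as it would be under A$_{\rm pw}$. So A$_{\rm pw}$ fails, and Theorem 4 applies with $n=r=1$.

For $X=[0,1]^2$ we can take for $M$ a $G_\delta$-set whose projection $\Pi$ to the first axis is not Borel [11, 14.2, 14.3]. With the corresponding fixed mapping $Y$, consider the concave quadratic constraint functions
$$g_t(x,y)=-y-(x_1-t)^2,\qquad t\in[0,1].$$
The problem with constraint function $g_t$ is feasible exactly for $t\in\Pi$. Thus, for every $f$, the optimal value already fails to be a Borel function of the single real parameter $t$.
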